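\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Splitting Approach\\ to the Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Storath, Weinmann, Frikel and
Unser for their splitting algorithm for the inverse Potts problem. We compare the
solution of each subproblem with one competitor, and a single telescoping sum then
shows that the iterates converge. The argument needs no preliminary bound on the
iterates or on the residuals. Of the data term, it only uses nonnegativity. It
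therefore also covers non-convex and constrained data terms, as well as inexact
solution of the Tikhonov subproblem.
\end{abstract}

\noindent\textit{Keywords}: Potts model, piecewise-constant Mumford-Shah model,
inverse problems, ADMM, convergence.

\section{Introduction}

The Potts model \cite{Potts,MS} recovers a piecewise-constant image from indirect
measurements by charging a price for each jump. Its solutions serve as
reconstructions and as segmentations at the same time. Given a linear operator $A$,
data $f$ and a parameter $\gamma>0$, the discrete problem reads
\begin{equation}\label{eq:potts}
  \argmin_{u\in\R^{m\times n}}\ \gamma\sum_{s=1}^S\omega_s\|\nabla_{p_s}u\|_0+d(u),
  \qquad d(u)=\|Au-f\|_2^2 .
\end{equation}
The $\omega_s\ge0$ are weights, the $p_s\in\Z^2\setminus\{0\}$ are directions, and
$\|\nabla_{p_s}u\|_0$ counts the pixels $x$ with $u(x+p_s)\neq u(x)$. In particular,
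\begin{equation}\label{eq:count}
  0\le\|\nabla_{p_s}u\|_0\le mn\qquad\text{for every image }u .
\end{equation}

Storath, Weinmann, Frikel and Unser \cite{SWFU} treat \eqref{eq:potts} by the
alternating direction method of multipliers (ADMM) with increasing coupling
parameters $\mu_k$. Their main theorem \cite[Theorem~2.2]{SWFU} states that the
iterates converge if $\sum_k\mu_k^{-1/2}<\infty$.

In this paper, we prove this theorem, with the same hypotheses and the same
conclusion, in a simpler way. The idea is that an iteration can only take a long
step by decreasing the data term. We do not estimate this decrease. We keep it in
the bound for the step length, where it cancels upon summation.

\subsection{Existing Convergence Proofs for Potts and Related Splittings}

The proof in \cite{SWFU} builds on that of Storath, Weinmann and Demaret
\cite[Theorem~6]{SWD}. It first uses \eqref{eq:count} to show that the Potts
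subproblems move their input by $O(\mu_k^{-1/2})$. With the operator norm of $A$,
this yields a recursion for the residuals $\|Av^k-f\|_2$ of the iterates $v^k$, and
a first summation shows that the residuals are bounded. This bound is inserted into
the Tikhonov subproblem to estimate the step lengths, and a second summation shows
that $(v^k)$ is a Cauchy sequence. The other variables are treated afterwards.

Cai, Fitschen, Nikolova, Steidl and Storath \cite{CFNSS} study a closely related
iteration with geometrically growing coupling parameters. For convex data terms
whose subgradients grow at most linearly, they first bound the growth of the
iterates \cite[Theorem~4.1]{CFNSS}. For data terms which are bounded on their
domain, they compare each iterate with its predecessor and replace the resulting
difference of data terms by a constant \cite[Theorem~4.2]{CFNSS}. The latter
argument is the closest to ours. For plug-and-play ADMM, Chan, Wang and Elgendy
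\cite{CWE} assume that the data term has a bounded gradient; their proof was
completed by Gavaskar and Chaudhury \cite{GC}. Unless $A=0$, neither the data term
in \eqref{eq:potts} nor its gradient is bounded.

Each of these proofs assumes or first establishes a bound on the data term or on its
subgradients along the iteration. Our proof has no such stage. We take the estimate
for the Potts subproblems from \cite{SWD,SWFU}, and the comparison with the previous
iterate is the one used in \cite{CFNSS}. Combining the inequality of arithmetic and
geometric means with a telescoping sum is familiar from finite-length proofs under
the Kurdyka-{\L}ojasiewicz property \cite{ABS}. Our contribution is the observation
that, in the present setting, the monotonicity of $(\mu_k)$ alone makes the sum
telescope, and that the same sum controls the multipliers.

\subsection{Organization of the Article}

Section~\ref{sec:main} contains the algorithm, the theorem and its proof. In
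Section~\ref{sec:further}, we read off two extensions from the proof.

\section{A Telescoping Argument for the Potts Splitting}\label{sec:main}

We first write down the iteration and then prove that it converges. No result from
the literature is used.

\subsection{The Splitting Scheme}

The scheme of \cite{SWFU} uses one copy $u_s$ of the image for each direction $p_s$,
one copy $v$ for the data term, and multipliers $\lambda_s$ for the constraints
$v=u_s$. It also allows for a mutual coupling of the $u_s$ with parameters $\nu_k$.
The convergence theorem of \cite{SWFU} concerns the case $\nu_k=0$, in which this
coupling and its multipliers vanish. Starting from any
$v^0,\lambda_1^0,\dots,\lambda_S^0\in\R^{m\times n}$, the iteration is then, for
$k\ge0$ and $s=1,\dots,S$,
\begin{equation}\label{eq:admm}
\left\{
\begin{aligned}
  u_s^{k+1}&\in\argmin_u\ \gamma\omega_s\|\nabla_{p_s}u\|_0
      +\frac{\mu_k}{2}\Big\|v^k-u+\frac{\lambda_s^k}{\mu_k}\Big\|_2^2,\\
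  v^{k+1}&\in\argmin_v\ d(v)
      +\frac{\mu_k}{2}\sum_{s=1}^S\Big\|v-u_s^{k+1}+\frac{\lambda_s^k}{\mu_k}\Big\|_2^2,\\
  \lambda_s^{k+1}&=\lambda_s^k+\mu_k\,(v^{k+1}-u_s^{k+1}).
\end{aligned}
\right.
\end{equation}
Minimizers exist because the functionals are lower semicontinuous and coercive, and
any choice among them is allowed. We abbreviate
\begin{equation}\label{eq:z}
  z_s^k=u_s^{k+1}-\frac{\lambda_s^k}{\mu_k},\qquad
  Q_k(v)=\frac{\mu_k}{2}\sum_{s=1}^S\|v-z_s^k\|_2^2,
\end{equation}
so that $v^{k+1}$ minimizes $d+Q_k$. In \cite{SWFU}, the first functional is
multiplied by $2/\mu_k$, and $\frac{\mu_kS}{2}\|v-\frac1S\sum_sz_s^k\|_2^2$ stands in
place of $Q_k(v)$. Expanding the squares shows that these two quadratics differ by a
term independent of $v$. Hence \eqref{eq:admm} is the same iteration.

\subsection{Convergence}

\begin{theorem}[{\cite[Theorem~2.2]{SWFU}}]\label{thm:main}
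Let $(\mu_k)$ be a nondecreasing sequence of positive numbers with
$\sum_k\mu_k^{-1/2}<\infty$. Then there is an image $v^*$ such that the iterates
\eqref{eq:admm} satisfy
\[
  v^k\to v^*,\qquad u_s^k\to v^*,\qquad \lambda_s^k/\mu_k\to0
  \qquad\text{for all } s=1,\dots,S.
\]
\end{theorem}

\begin{proof}
Put $\eps_k=\mu_k^{-1/2}$, $d_k=d(v^k)$ and $M=\gamma mn\sum_s\omega_s$.
In the first line of \eqref{eq:admm}, we compare $u_s^{k+1}$ with
$v^k+\lambda_s^k/\mu_k$, where the quadratic term vanishes. By \eqref{eq:count}, this
gives $\frac{\mu_k}{2}\|v^k-z_s^k\|_2^2\le\gamma\omega_s mn$. Summing over $s$, and
then comparing $v^{k+1}$ with $v^k$ in the second line, we obtain
\begin{equation}\label{eq:compare}
  Q_k(v^k)\le M,\qquad Q_k(v^{k+1})\le M+d_k-d_{k+1}.
\end{equation}

Fix $s$. The inequality $t\le\frac{\eps_k}{2}+\frac{t^2}{2\eps_k}$ shows that
$\|v-z_s^k\|_2\le\eps_k\big(\frac12+Q_k(v)\big)$ for every $v$. Thus
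\eqref{eq:compare} yields
\begin{equation}\label{eq:key}
\begin{aligned}
  \|v^k-z_s^k\|_2+\|z_s^k-v^{k+1}\|_2
  &\le\eps_k\,(1+2M+d_k-d_{k+1})\\
  &\le(1+2M)\,\eps_k+\eps_kd_k-\eps_{k+1}d_{k+1},
\end{aligned}
\end{equation}
where we used $\eps_{k+1}\le\eps_k$ and $d_{k+1}\ge0$. When we sum over $k$, the last
two terms telescope. So the polygonal path $v^0,z_s^0,v^1,z_s^1,\dots$ has length at
most $(1+2M)\sum_k\eps_k+\eps_0d_0<\infty$, and its vertices converge. That is,
$v^*=\lim_k v^k$ exists and $z_s^k\to v^*$.

The third line of \eqref{eq:admm} says that $\lambda_s^{k+1}=\mu_k(v^{k+1}-z_s^k)$.
Since $\mu_k\le\mu_{k+1}$, it follows that $\lambda_s^{k+1}/\mu_{k+1}\to0$, and hence
$u_s^{k+1}=z_s^k+\lambda_s^k/\mu_k\to v^*$.
\end{proof}

\section{Further Applications}\label{sec:further}

The operator $A$ does not occur in the proof, and the minimality of $v^{k+1}$ is only
tested against $v^k$. Each of these facts gives an extension.

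\subsection{Non-Convex and Constrained Data Terms}

Other data terms are suggested in \cite[Section~2.5]{SWFU}, while convergence is
proved there for the quadratic one. The following statement covers $\ell^p$ and Huber
terms, continuous nonlinear forward operators, and constraints to nonempty closed
sets.

\begin{corollary}
Theorem~\ref{thm:main} holds for every data term
$d\colon\R^{m\times n}\to\R\cup\{+\infty\}$ which is lower semicontinuous, bounded
from below, and not identically $+\infty$.
\end{corollary}

\begin{proof}
Adding a constant, we may assume that $d\ge0$. The functional $d+Q_k$ is lower
semicontinuous, coercive and somewhere finite. So $v^{k+1}$ exists, and
$d_k<\infty$ for all $k\ge1$. The proof of Theorem~\ref{thm:main} applies from
$k=1$ on.
\end{proof}

\subsection{Inexact Solution of the Tikhonov Subproblem}

\begin{corollary}\label{cor:inexact}
Theorem~\ref{thm:main} remains true if, in the second line of \eqref{eq:admm},
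$v^{k+1}$ is any image with $(d+Q_k)(v^{k+1})\le(d+Q_k)(v^k)$.
\end{corollary}

\begin{proof}
The second line of \eqref{eq:admm} enters the proof only in \eqref{eq:compare}, and
only through this inequality.
\end{proof}

The implementation described in \cite[Section~3]{SWFU} applies the conjugate-gradient
method to the normal equation of $d+Q_k$, started at $v^k$. In exact arithmetic, no
step of this method increases $d+Q_k$. By Corollary~\ref{cor:inexact}, the outer
iteration therefore converges however early the inner iteration is stopped.

\section{Conclusion}

We have derived the convergence theorem of \cite{SWFU} from the single estimate
\eqref{eq:key}. Of the model, we have used only that the jump penalty is bounded and
that the data term is bounded from below. As in \cite{SWFU}, the theorem makes no
claim that the limit minimizes \eqref{eq:potts}. The case $\nu_k>0$, which is posed
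there as an open problem, is not treated here.

\end{document}
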